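\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\Um{\mathbf U}
\def\BL{\mathbf{BL}}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{\bf Remark}

\begin{document}

\title{Universality of the value function\\ for optimal control problems on stratified domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplest control problems on stratified domains have finitely many flat rational strata and finitely many controls with constant rational dynamics and costs, and they are controllable in every direction. We ask what their value functions can be. We prove that every $C^{1,\gamma}$ function on $[0,1]^k$ that can be computed to $n$ digits in space $O(n)$ and time $2^{o(n)}$ coincides, on an affine cube, with the value function of such a problem. The dimension of the problem depends on the function. Conversely, every function obtained in this way is Lipschitz and can be approximated in nondeterministic space $O(n)$. We deduce that the zero sublevel sets on such cubes are exactly the effectively closed sets, that computing $n$ digits is PSPACE-hard for one fixed problem, and that piecewise polynomials of bounded degree achieve no order greater than one on the whole class. We also construct a minimum time problem in $\R^4$ for which comparing the value with a given number is undecidable.
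\end{abstract}

\section{Introduction}
In a control problem on a stratified domain, the dynamics and the cost may jump on submanifolds of any dimension. Bressan and Hong \cite{BH}, and then Barles and Chasseigne \cite{BC,BCbook}, found the conditions on the strata which single out the value function among the solutions of the Hamilton-Jacobi equation (see also \cite{JZ}). Much less is known about what this function looks like.

In \cite{CC}, Cacace and Camilli proposed a semi-Lagrangian scheme for these problems. Several of their experiments have constant data on a few flat strata, and already show behavior that has no counterpart in the continuous theory. This suggests two questions. Which functions can be produced by finitely many flat strata with constant data? And, since such a problem is specified by finitely many numbers, can its value function be computed exactly, or at least much faster than by a low order scheme?

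There are reasons to expect a simple answer. Without discontinuities, constant data give a constant value function, or a convex minimum time function. For constant isotropic speeds in the plane, Mitchell and Papadimitriou \cite{MP} compute the minimum time at a cost polynomial in the number of digits, although it need not be expressible by radicals \cite{DGMOS}. The hardness results of Canny and Reif \cite{CR} for obstacles, and of Reif and Sun \cite{RS} for piecewise constant currents in $\R^3$, concern families with a growing number of regions.

In this paper, we show that a single problem with constant data can have an almost arbitrary value function. We consider flat rational strata, finitely many rational controls, and full controllability. Our main result (Theorem \ref{thm:main}) is the following. \emph{If $f\in C^{1,\gamma}([0,1]^k)$ can be computed to $n$ digits in space $O(n)$ and time $2^{o(n)}$, then $f$ is exactly the restriction of the value function of such a problem to an affine cube in some $\R^N$.} For instance, $f$ can be the constant $\pi$, the function $\sin x$, or a primitive of a Weierstrass function. The assumption on memory cannot be relaxed by much: every such restriction is Lipschitz and can be approximated in nondeterministic space $O(n)$ (Theorem \ref{thm:converse}).

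These two results describe what can be expected of a general numerical method (Theorem \ref{thm:conseq}). For each problem, accuracy $\eps$ is reached in time $\eps^{-O(1)}$. There is one problem for which it cannot be reached in time polynomial in $\log(1/\eps)$, unless $\mathrm P=\mathrm{PSPACE}$. For each $\gamma>0$, there is a problem on which piecewise polynomials of bounded degree have order at most $1+\gamma$ along a segment, however the mesh is adapted. We also characterize the sublevel sets. All these examples are anisotropic and their dimension is not optimized. By a separate construction, we prove that exact evaluation is undecidable already for a minimum time problem in $\R^4$, and for navigation through arbitrarily weak piecewise constant currents in $\R^5$.

The closest earlier work comes from the theory of hybrid systems. Piecewise affine maps simulate Turing machines \cite{Mo,SS}, and so do piecewise constant vector fields \cite{AMP}. Asarin and Maler \cite{AM} run such a simulation in finite time by placing it on a cone. We use this idea, as well as the Cantor encoding of stacks from \cite{Mo,SS}. The effect of perturbations on these simulations, and the link between precision and memory, are studied in \cite{AB,BB}. For discrete time control problems, value functions with infinitely many affine pieces appear in \cite{CHD}.

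Controllability is the obstacle to using these simulations here. The controller can alter the simulated computation at any moment, at a price proportional to the size of the alteration, and this price tends to zero near the vertex of the cone. In addition, convexification on the lower dimensional strata creates velocities that belong to no step of the computation. We arrange the computation so that the cost still to be paid, and its Lipschitz constant, decay at least as fast as the price of an alteration. Then no alteration is profitable, and the value function equals $f$ with no error. We are not aware of an earlier result of this kind for controllable systems.

Section \ref{sec:setting} defines the class of problems. In Section \ref{sec:program}, we associate a control problem with a program, and in Section \ref{sec:main} we prove the main theorem. Section \ref{sec:scheme} obtains the converse from an approximation scheme. Section \ref{sec:conseq} contains the consequences for numerical methods, and Section \ref{sec:four} the examples in low dimension.

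\section{Stratified problems with constant data}\label{sec:setting}
Norms, distances and Lipschitz constants refer to the maximum norm.

\begin{defi}
A polyhedral problem in $\R^N$ is a finite family of controls $(K_a,b_a,\ell_a)_{a\in A}$ such that
\begin{itemize}
\item[{[P1]}] $K_a$ is a nonempty closed convex rational polyhedron, $b_a\in\Q^N$ is parallel to the affine hull of $K_a$, and $\ell_a\in\Q$;
\item[{[P2]}] $\co\{b_a: K_a=\R^N\}$ is a neighborhood of the origin.
\end{itemize}
The problem is conical if every $K_a$ is a cone with vertex at the origin.
\end{defi}

The control $a$ is \emph{available} at $x$ if $x\in K_a$. We set $\BL(x)=\co\{(b_a,\ell_a):x\in K_a\}$ and
\[
\Um(x)=\inf\Big\{\int_0^\infty e^{-t}\ell(t)\,dt:\ X(0)=x,\ (\dot X(t),\ell(t))\in\BL(X(t))\text{ a.e.}\Big\},
\]
where $X$ is Lipschitz and $\ell$ is measurable. The function $\Um$ is bounded. It is also Lipschitz, because by [P2] any two points $x,y$ can be joined in time $C|x-y|$.

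This is a particular case of the setting of \cite{CC}. The hyperplanes defining the sets $K_a$ cut $\R^N$ into finitely many relatively open faces, which form a flat stratification. The set $K_a$ is the closure of the union of its faces of maximal dimension, and $b_a$ is tangent to them. Assumptions [H0]--[H4] of \cite{CC} hold with discount factor $1$. Hence $\Um$ is the unique bounded stratified solution of
\[
u+\max_{a:\,x\in K_a}\{-b_a\cdot Du-\ell_a\}=0\qquad\text{in }\R^N.
\]
Our proofs use only the definition of $\Um$.

If the costs $\ell_a$ are omitted, we speak of a \emph{polyhedral minimum time problem}, and $T(x)$ is the least time needed to reach the origin from $x$. It is attained, since the velocity sets are convex, compact and upper semicontinuous \cite{AC}. Take rationals $\ell_-<\ell_+$, give the cost $\ell_+$ to all the controls, and add the control $(\{0\},0,\ell_-)$. The resulting polyhedral problem has
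\begin{equation}\label{kruzhkov}
\Um=\ell_+-(\ell_+-\ell_-)e^{-T}.
\end{equation}

We will use two elementary facts about a Lipschitz curve $X$. First, if $g$ is affine, then $(g\circ X)'=0$ a.e.\ on $\{g\circ X=0\}$. In particular, $\dot X(t)$ is tangent to the face containing $X(t)$ for a.e.\ $t$. Second, if $\phi$ is Lipschitz, then
\begin{equation}\label{chain}
\frac{d}{dt}\phi(X(t))=\lim_{h\downarrow0}\frac{\phi(X(t)+h\dot X(t))-\phi(X(t))}{h}\qquad\text{for a.e. }t.
\end{equation}

\begin{defi}
Let $f:[0,1]^k\to\R$ be continuous.
\begin{itemize}
\item[(i)] We say that $f$ is a trace if $f=\Um\circ\iota$ on $[0,1]^k$, for some polyhedral problem in some $\R^N$ and some injective rational affine map $\iota:\R^k\to\R^N$.
\item[(ii)] We say that $f$ is tractable if there is a Turing machine which, given $n\ge1$ and $x\in 2^{-n}\Z^k\cap[0,1]^k$, returns a multiple of $2^{-n}$ within $2^{-n}$ of $f(x)$, using $O(n)$ tape cells and $2^{o(n)}$ steps, uniformly in $x$.
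\end{itemize}
\end{defi}

Summing power series with $O(n)$ digits shows that $\pi$, $e^x$ and $\sin x$ are tractable. For the same reason, $\log f$ is tractable if $f$ is tractable and positive. Sums and products of tractable functions are tractable. For the standard facts of complexity theory, we refer to \cite{Pa}.

\section{The control problem associated with a program}\label{sec:program}

\begin{defi}
A program with $d$ registers consists of a finite set $Q$ of labels and a finite set $E$ of instructions $e=(q,q',R,g,\theta)$. Here $q\ne q'$ are labels, $R\subset[0,1]^d\times[0,1]^d$ is a nonempty rational polytope, $g:\R^d\to\R$ is either zero or a coordinate function, and $\theta\in\{1,\frac12\}$. Every label occurs in some instruction.
\end{defi}

A state of the program consists of a label, a content $\zeta\in[0,1]^d$ of the registers, and a weight $r>0$. The instruction $e$ leads from $(q,\zeta,r)$ to any $(q',\zeta',\theta r)$ with $(\zeta,\zeta')\in R$, and it requires the \emph{payment} $rg(\zeta)$. A \emph{run} from $(q,\zeta)$ is an infinite sequence of such steps, starting with weight $1$. Its \emph{cost} is the sum of its payments, and its \emph{duration} is the sum of its weights.

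A \emph{perturbed run} has finitely many steps, possibly none. Before each step, the content $\zeta$ may be replaced by any $\tilde\zeta\in[0,1]^d$. Given $\kappa\ge1$, we charge $\kappa r|\tilde\zeta-\zeta|$ for each replacement and $\kappa r$ at the end, where $r$ is the current weight. Let $v_\kappa(q,\zeta)$ be the infimum, over the perturbed runs from $(q,\zeta)$, of the sum of the payments and the charges. By definition, $0\le v_\kappa\le\kappa$, the function $v_\kappa(q,\cdot)$ is $\kappa$-Lipschitz, and for every instruction
\begin{equation}\label{dpp}
v_\kappa(q,\zeta)\le g(\zeta)+\theta\,v_\kappa(q',\zeta')\qquad\text{if }(\zeta,\zeta')\in R.
\end{equation}

\begin{pro}\label{pro:real}
Fix a program, a label $q_0$, constants $\kappa\ge1$ and $D>0$, and a rational $\tau_0>0$. There exist a conical polyhedral minimum time problem and an injective rational affine map $\iota$ such that, for all $\zeta\in[0,1]^d$,
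\begin{itemize}
\item[(i)] $T(\iota(\zeta))\le\tau_0+J$ if some run from $(q_0,\zeta)$ has cost $J$ and duration at most $D$;
\item[(ii)] $T(\iota(\zeta))\ge\tau_0+v_\kappa(q_0,\zeta)$.
\end{itemize}
\end{pro}

\begin{proof}
The state variable is $X=(\xi,y,\tau)$, with
\[
\xi=(z,z',s)\in\R^d\times\R^d\times\R,\qquad y\in\R^{Q\cup E},\qquad \tau\in\R.
\]
The variables $z,z'$ hold the old and new registers, $s$ holds the payment due, and $y$ records the label and the weight. Let $(\one_p)_{p\in Q\cup E}$ be the canonical basis of $\R^{Q\cup E}$, and set $\iota(\zeta)=((\zeta,0,0),\one_{q_0},\tau_0)$.

We form a directed graph on $Q\cup E$. Each instruction $e=(q,q',R,g,\theta)$ gives two arcs, and each arc carries a factor and a rational polyhedral cone $G$:
\[
\begin{array}{lll}
q\to e:&\text{factor }1,& G=\{(\xi,r): r\ge0,\ (z,z')\in rR,\ s=g(z)\},\\[3pt]
e\to q':&\text{factor }\theta,& G=\{(\xi,r): r\ge0,\ z'\in[0,r]^d,\ z=\theta z',\ s=0\}.
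\end{array}
\]
Since $q\ne q'$, two vertices are joined by at most one arc. The \emph{sector} of an arc $p\to p'$ with factor $\vartheta$ is the coordinate quadrant formed by the points
\begin{equation}\label{sector}
y=(r-\sigma)\one_p+\vartheta\sigma\one_{p'},\qquad 0\le\sigma\le r.
\end{equation}
On it, $r$ and $\sigma$ are linear functions of $y$.

Fix an integer $V\ge5D/\tau_0$, and a rational $\delta>0$ to be chosen below. The controls are the following; the components that are not listed vanish.
\begin{itemize}
\item \emph{Slow}, available everywhere: $\dot X\in\{-\delta,\delta\}^N$.
\item \emph{Waiting}, available everywhere: $\dot\tau=-1$.
\item \emph{Transit} along an arc $p\to p'$, available when $y$ is in its sector and $(\xi,r)\in G$: $\dot y=V(\vartheta\one_{p'}-\one_p)$ and $\dot\tau=-1$.
\item \emph{Writing} at $q\in Q$, available when $y\in[0,\infty)\one_q$: $(\dot z',\dot s)\in\{-V,V\}^{d+1}$ and $\dot\tau=-1$.
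\item \emph{Writing} at $e\in E$, available when $y\in[0,\infty)\one_e$: $\dot z\in\{-V,V\}^d$ and $\dot\tau=-1$.
\item \emph{Paying} at $e\in E$, available when $y\in[0,\infty)\one_e$: $\dot s=-1$.
\end{itemize}
A transit increases $\sigma$ and preserves $(\xi,r)$. Thus [P1] and [P2] hold, and the problem is conical.

To prove (i), consider a step of the run from $(q,\zeta,r)$ to $(q',\zeta',\theta r)$. Suppose that $z=r\zeta$, $z'\in[0,2r]^d$, $s=0$ and $y=r\one_q$. We write $z'=r\zeta'$ and $s=rg(\zeta)$, transit to $e$, write $z=\theta z'$, pay until $s=0$, and transit to $q'$. The same conditions now hold for the new state. Paying takes the time $rg(\zeta)$. The other operations take a time at most $5r/V$, and decrease $\tau$ by the time they take. The weights are summable, so $(\xi,y)$ reaches $0$ in finite time, and then $\tau\ge\tau_0-5D/V\ge0$. We wait until $\tau=0$. The total time is $\tau_0+J$.

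To prove (ii), we construct a Lipschitz function $\phi(\xi,y)$ such that $\tau+\phi$ decreases at rate at most $1$ along every trajectory. Let $[t]_r=\min\{\max\{t,0\},r\}$, applied to vectors coordinatewise. For $q\in Q$, $e=(q,q',R,g,\theta)\in E$ and $r>0$, set
\[
\phi_q(\xi,r)=r\,v_\kappa\big(q,[z]_r/r\big),\qquad
\phi_e(\xi,r)=[s]_r+\theta r\,v_\kappa\big(q',[z']_r/r\big),
\]
and let $\phi_p(\xi,0)=0$. Since $v_\kappa$ is bounded and Lipschitz, each $\phi_p$ is Lipschitz and $0\le\phi_p\le(\kappa+1)r$. For every arc $p\to p'$,
\begin{equation}\label{arc}
\phi_p(\xi,r)\le\phi_{p'}(\xi,\vartheta r)\qquad\text{if }(\xi,r)\in G.
\end{equation}
Indeed, this is \eqref{dpp} for $q\to e$, and it is an equality for $e\to q'$. On the sector \eqref{sector}, define
\[
\phi(\xi,y)=\Big(1-\frac\sigma r\Big)\phi_p(\xi,r)+\frac\sigma r\,\phi_{p'}(\xi,\vartheta r),\qquad \phi(\xi,0)=0.
\]
These definitions agree on the rays, where $\phi(\xi,\rho\one_p)=\phi_p(\xi,\rho)$. The bound $\phi_p\le(\kappa+1)r$ shows that $\phi$ is Lipschitz when $y$ ranges over one sector. If $y$ and $\tilde y$ lie in two sectors, their coordinatewise minimum lies in both and is within $|y-\tilde y|$ of each point. Hence $\phi$ is Lipschitz on its whole domain. We extend it to an $L$-Lipschitz function of all $(\xi,y)$. The constant $L$ does not depend on $\delta$.

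Take a trajectory and a time at which \eqref{chain} holds, $\dot X$ is a convex combination of available controls, and $\dot y_p=0$ whenever $y_p=0$. Almost every time has these properties. Let $\mu_0$ and $\mu_1$ be the total coefficients of the slow and of the paying controls. We claim that
\begin{equation}\label{slope}
\frac{d\phi}{dt}\ge-\mu_1-(1+4\#E)L\delta\mu_0.
\end{equation}
There are four cases.
\begin{itemize}
\item[(a)] If $y=0$, then $\dot y=0$ and $d\phi/dt=0$.
\item[(b)] If $y$ is in no sector, only the slow controls act on $(\xi,y)$, so $d\phi/dt\ge-L\delta\mu_0$.
\item[(c)] If $y$ is in the relative interior of a sector, the only other control that can act on $(\xi,y)$ is the transit of that sector. When available, it does not decrease $\phi$, by \eqref{arc}. Again $d\phi/dt\ge-L\delta\mu_0$.
\item[(d)] Let $y=\rho\one_p$ with $\rho>0$. An available transit joins $p$ to a neighbor $p'$, in one direction or the other. Apart from the slow controls, it is the only available control acting on $y_{p'}$. Since $\dot y_{p'}=0$, its coefficient $\mu$ satisfies $\mu V/2\le\delta\mu_0$. There are $2\#E$ arcs, so the transits and the slow controls contribute to $(\dot\xi,\dot y)$ a vector of norm at most $(1+4\#E)\delta\mu_0$. The remaining controls keep $y$ fixed. Writing at $p$ does not change $\phi_p$, and paying decreases it at rate at most $1$.
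\end{itemize}
This proves \eqref{slope}. Moreover, $\dot\tau\ge-(1-\mu_0-\mu_1)-\delta\mu_0$. Choose $\delta$ with $\delta+(1+4\#E)L\delta\le1$. Then $\frac d{dt}(\tau+\phi)\ge-1$ a.e. Since $\tau+\phi$ vanishes at the origin, $T\ge\tau+\phi$, which gives (ii).
\end{proof}

\section{Universality of the value function}\label{sec:main}
We now write a program whose runs cost exactly $F(x)$, and whose perturbed runs cost at least as much. It pays, one at a time, the terms of an expansion of Faber-Schauder type.

For $h=2^{-j}$, let $\mathcal T_h$ be the triangulation of $[0,1]^k$ cut out by the hyperplanes $x_i\in h\Z$ and $x_i-x_{i'}\in h\Z$. These triangulations are nested. Let $\beta_w$, $w\in\{0,1\}^k$, be the piecewise affine nodal basis of $\mathcal T_1$. On the simplex $u_1\ge\dots\ge u_k$, the nonzero basis functions are $1-u_1,\,u_1-u_2,\dots,u_k$, and the other simplices are obtained by permuting the coordinates. In particular, $\Lip\beta_w\le2$. We set $r_n=2^{1-n}$.

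\begin{lem}\label{lem:series}
Let $F\in C^{1,\gamma}([0,1]^k)$, $0<\gamma\le1$, be tractable, with $0<F<1$. There exist an integer $m$, a constant $C_0$ and continuous functions $F_n\ge0$, $n\ge1$, with $F=\sum_nF_n$ and the following properties, where $h_n=2^{-mn}$.
\begin{itemize}
\item[(i)] $F_n$ is piecewise affine on $\mathcal T_{h_n}$. Its nodal values are multiples of $h_n^2$, and each can be computed exactly in space $O(n)$ and time $2^{o(n)}$.
\item[(ii)] The remainders $W_n=\sum_{j\ge n}F_j$ satisfy
\[
0<W_n\le\min\{r_n,\,16\cdot8^{-n}\},\qquad \Lip W_n\le C_0r_n.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $I_h$ be the piecewise affine function on $\mathcal T_h$ whose nodal values are those returned by the machine for $F$ with accuracy $h^2$. Compare $F$ and $I_h$, on each cube of side $h$, with the first order Taylor polynomial of $F$ at a vertex. This gives a constant $C_0\ge\Lip F$, independent of $h$, such that
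\[
|F-I_h|\le C_0h^{1+\gamma},\qquad \Lip(F-I_h)\le C_0h^\gamma.
\]
Choose $m\ge3$ with $m\gamma\ge1$, $C_02^{-m\gamma}\le\frac12$ and $2^{1-m}\le\min F$. Set $P_0=0$, $P_n=I_{h_n}-h_n$ and $F_n=P_n-P_{n-1}$. For $n\ge1$,
\[
\tfrac12h_n\le F-P_n\le\tfrac32h_n,\qquad \Lip(F-P_n)\le C_02^{-n}.
\]
Thus $P_n$ increases to $F$ and $W_n=F-P_{n-1}$, which gives (ii). A nodal value of $F_n$ is obtained from one nodal value of $P_n$ and $k+1$ nodal values of $P_{n-1}$, with barycentric coefficients that are multiples of $2^{-m}$. This gives (i).
\end{proof}

\begin{pro}\label{pro:program}
Let $F$ be as in Lemma \ref{lem:series}. There exist a program, a label $q_0$ and constants $\kappa,D$ such that, for every $x\in[0,1]^k$ and $\zeta=(x,0,\dots,0)$,
\begin{itemize}
\item[(i)] some run from $(q_0,\zeta)$ has cost $F(x)$ and duration at most $D$;
\item[(ii)] $v_\kappa(q_0,\zeta)\ge F(x)$.
\end{itemize}
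\end{pro}

\begin{proof}
An assignment given by a rational affine map is an instruction, applicable when its result lies in $[0,1]^d$. A continuous piecewise affine assignment is a choice among finitely many instructions. The condition $q\ne q'$ is met by inserting instructions that do nothing. Unless otherwise stated, $g=0$ and $\theta=1$.

The program has registers $x,u\in[0,1]^k$ and $\alpha\in[0,1]$, and a digital memory described below. It works in stages $n=1,2,\dots$, and stage $n$ consists of the following operations.
\begin{itemize}
\item[1.] Set $u\leftarrow x$.
\item[2.] Repeat $mn$ times: choose $i\in\{0,1\}^k$, set $u\leftarrow2u-i$, and record $i$. The recorded vectors are the binary digits of a node $\nu$ with $\nu+h_n[0,1]^k\subset[0,1]^k$.
\item[3.] For each $w\in\{0,1\}^k$, compute the binary expansion $0.c_1\dots c_{2mn}$ of
\[
a_w=F_n(\nu+h_nw)/r_n\in[0,1).
\]
Set $\alpha\leftarrow0$. For $j=2mn,\dots,1$, set $\alpha\leftarrow(\alpha+c_j\beta_w(u))/2$. Then execute an instruction with $g=\alpha$.
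\item[4.] Erase the digital memory except for $n$, increase $n$ by one, and execute an instruction with $\theta=\frac12$.
\end{itemize}
The weight during stage $n$ is $r_n$.

Whatever digits are chosen, the digital work of stage $n$ can be done by a Turing machine in space $O(n)$ and time $2^{o(n)}$. We represent its tape by two binary stacks with end markers, so that an empty stack is never popped. The stacks are initially empty, and their initialization is part of stage $1$. Their heights in stage $n$ are at most $Bn$, for some integer $B$. Distribute the entries of each stack cyclically among $B$ stacks, keeping its height modulo $B$ in the label. We obtain $2B$ stacks of height at most $n$ in stage $n$.

Each of these stacks occupies one register. The stack $i_1\dots i_H$, with $i_1$ on top, has the code $\sum_j2i_j3^{-j}$. Pushing the bit $i$ is the assignment $t\leftarrow(t+2i)/3$. Popping it is $t\leftarrow3t-2i$. The pop of $0$ applies only on $[0,\frac13]$ and the pop of $1$ only on $[\frac23,1]$, so in the absence of perturbations the correct bit is read. This completes the description of the program.

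Without perturbations, operation 2 can always be carried out, and it ends with $x=\nu+h_nu$. The payments of stage $n$ add up to $r_n\sum_wa_w\beta_w(u)=F_n(x)$. The duration is bounded by $\sum_nr_n2^{o(n)}<\infty$, uniformly in $x$. This proves (i).

Now consider a perturbed run. Call a pop \emph{wrong} if the bit it returns is not the one on top of the simulated stack. We follow the run until its end or until its first wrong pop, whichever comes first. Suppose that this happens in stage $n$. For $j\le n$, let $\eps_j$ be the sum of the norms of the perturbations made in stage $j$ up to that moment. Let $x^j$ be the content of the register $x$ at the beginning of stage $j$, so that $x^1$ is the input.

Fix a completed stage $j<n$, and let $J_j$ be the sum of its payments. After $l$ repetitions in operation 2, let $\nu_l$ be the point defined by the digits chosen so far. The instructions preserve $\nu_l+2^{-l}u$, and a perturbation changes it by at most its own norm. Hence, if $\bar u$ is the content of $u$ at the end of operation 2 and $\bar x=\nu+h_j\bar u$, we have
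\[
|\bar x-x^j|\le\eps_j,\qquad |x^{j+1}-x^j|\le\eps_j.
\]
In operation 3 the digits of $a_w$ are correct, and $|\beta_w(u)-\beta_w(\bar u)|\le2\eps_j$. The recursion for $\alpha$ halves the previous errors, so the value of $\alpha$ that is paid differs from $a_w\beta_w(\bar u)$ by at most $3\eps_j$. Therefore $J_j\ge F_j(\bar x)-3\cdot2^kr_j\eps_j$. Using $W_j=F_j+W_{j+1}$ and the Lipschitz bounds of Lemma \ref{lem:series}, we get
\[
W_j(x^j)\le J_j+W_{j+1}(x^{j+1})+\kappa_1r_j\eps_j,\qquad \kappa_1=3\cdot2^k+2C_0.
\]
Summing over $j<n$,
\begin{equation}\label{telescope}
F(x^1)\le\sum_{j<n}J_j+\kappa_1\sum_{j<n}r_j\eps_j+\max W_n.
\end{equation}

Take $\kappa=\kappa_1+24$. If there is no wrong pop, the final charge is $\kappa r_n\ge\max W_n$. By \eqref{telescope}, the payments and the charges add up to at least $F(x^1)$.

Suppose instead that a wrong pop occurs. For a stack of height $H$, let $\eta$ be the difference between its register and its exact code. Pushes and correct pops preserve $3^H\eta$. Since $H\le j$ in stage $j$, the perturbations of that stage change $3^H\eta$ by at most $3^j\eps_j$. A wrong pop requires $|\eta|\ge\frac13$. Hence $\sum_{j\le n}3^j\eps_j\ge\frac13$, and
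\[
24\sum_{j\le n}r_j\eps_j\ge48\cdot6^{-n}\sum_{j\le n}3^j\eps_j\ge16\cdot6^{-n}\ge\max W_n.
\]
By \eqref{telescope}, the payments and the charges made before the wrong pop already add up to at least $F(x^1)$. The later ones are nonnegative, so (ii) follows.
\end{proof}

\begin{theo}\label{thm:main}
Let $k\ge1$ and $0<\gamma\le1$, and let $f\in C^{1,\gamma}([0,1]^k)$ be tractable.
\begin{itemize}
\item[(i)] If $f>0$, there exist $N$, a conical polyhedral minimum time problem in $\R^N$ and an injective rational affine map $\iota$ such that $T\circ\iota=f$ on $[0,1]^k$.
\item[(ii)] Whatever its sign, $f$ is a trace of the value function of a conical polyhedral problem.
\end{itemize}
\end{theo}

\begin{proof}
Dividing all the velocities by a positive integer multiplies $T$ by that integer. In (i) we may therefore assume $f<1$. Choose a rational $\tau_0\in(0,\min f)$ and apply Proposition \ref{pro:program} to $F=f-\tau_0$. The upper and lower bounds of Proposition \ref{pro:real} then give $T(\iota(x,0,\dots,0))=\tau_0+F(x)=f(x)$.

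For (ii), choose rationals $\ell_-<\min f$ and $\ell_+>\max f$. The function $\log\big((\ell_+-\ell_-)/(\ell_+-f)\big)$ is positive, tractable and of class $C^{1,\gamma}$. Apply (i) to it and use \eqref{kruzhkov}.
\end{proof}

The prescribed behavior need not be confined to a set of low dimension.

\begin{pro}\label{pro:open}
Let $f$ be as in Theorem \ref{thm:main}(i). There exist a polyhedral minimum time problem in $\R^k\times\R^{N-k}\times\R$ and a polytope $P$, which has nonempty interior and projects onto $[0,1]^k$, such that $T(x,x',\omega)=f(x)+\omega$ on $P$.
\end{pro}

\begin{proof}
The map constructed above has the form $\iota(x)=(x,x'_0)$. Place that problem on the hyperplane $\{\omega=0\}$, and denote its minimum time function by $T_0$. Set
\[
P=\{x\in[0,1]^k,\ |x'-x'_0|\le\omega\le1\}.
\]
Add the controls $\dot x=0$, $\dot x'\in\{-1,1\}^{N-k}$, $\dot\omega=-1$, available on $P$. Add also new slow controls $\{-\delta',\delta'\}^{N+1}$, available everywhere. Clearly $T\le f+\omega$ on $P$.

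Let $\Phi=T_0$ on $\{\omega=0\}$ and $\Phi=f+\omega$ on $P$. A point $(x,x',\omega)\in P$ is within $\omega$ of $(\iota(x),0)$, so $\Phi$ is Lipschitz. Extend it to a Lipschitz function on $\R^{N+1}$. It is enough to show that $d\Phi/dt\ge-1$ a.e.\ along trajectories. For a.e.\ $t$, the point $X+h\dot X$ lies in the same face as $X$ for small $h$. Let $\mu_0$ be the total coefficient of the new slow controls.

If $\omega\ne0$, then \eqref{chain} gives $d\Phi/dt\ge-(1-\mu_0)-C\delta'\mu_0$, which is at least $-1$ for small $\delta'$. If $\omega=0$, then $\dot\omega=0$, so the controls of $P$ have total coefficient at most $\delta'\mu_0$. The new controls together contribute a vector of the hyperplane of norm at most $2\delta'\mu_0$. For $2\delta'\le\delta$, the curve $h\mapsto X+h\dot X$ is thus a trajectory of the original problem for small $h$. Along it, $T_0$ decreases at rate at most $1$.
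\end{proof}

\section{An approximation scheme and a converse}\label{sec:scheme}
To bound the complexity of a trace, we need a scheme with an algebraic rate of convergence; the exponent does not matter. We use a lattice variant of the convexified semi-Lagrangian scheme in \cite[Remark 3.5]{CC}, in which the strata are slightly thickened.

Fix a polyhedral problem and an integer $M\ge1$ which bounds all $|b_a|$ and $|\ell_a|$. The constants in this section depend on the problem. For $0<h<1$, let $\BL_h(x)$ be the set of points of $h\Z^{N+1}$ within distance $h$ of
\[
\co\{(b_a,\ell_a):\dist(x,K_a)\le2Mh\}.
\]
The scheme is
\begin{equation}\label{scheme}
u_h(x)=\min_{(b,\ell)\in\BL_h(x)}\{(1-h)u_h(x+hb)+h\ell\},\qquad x\in h^2\Z^N.
\end{equation}
Its unique bounded solution is the infimum of $\sum_ih(1-h)^i\ell^i$ over the discrete trajectories $x_0=x$, $x_{i+1}=x_i+hb^i$, with $(b^i,\ell^i)\in\BL_h(x_i)$.

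\begin{pro}\label{pro:rate}
For small $h$, we have $|u_h-\Um|\le Ch^{1/(\#A+1)}$ on $h^2\Z^N$.
\end{pro}

\begin{proof}
Suppose that $|\ell(t)|\le2M$ and that the mean of $\ell$ on $[ih,(i+1)h]$ is within $h$ of $\ell^i$ for each $i$. Then $\int_0^\infty e^{-t}\ell\,dt$ and $\sum_ih(1-h)^i\ell^i$ differ by at most $Ch$.

Given a trajectory $(X,\ell)$, round $X(ih)$ to a nearest point of $h^2\Z^N$, and round the mean of $\ell$ on $[ih,(i+1)h]$ to $h\Z$. This is a discrete trajectory. Hence $u_h\le\Um+Ch$.

Conversely, take a discrete trajectory. Let $X$ be its piecewise affine interpolation and $\ell$ the corresponding piecewise constant cost. Then $|\dot X|\le2M$. For an interval $I=[s,t]$, set
\begin{align*}
\mathcal E(I)&=e^{-s}\Um(X(s))-e^{-t}\Um(X(t))-\int_Ie^{-\sigma}\ell(\sigma)\,d\sigma,\\
S(I)&=\{a\in A:\ \dist(X(\sigma),K_a)\le4Mh\text{ for some }\sigma\in I\}.
\end{align*}
The quantity $\mathcal E$ is additive, and $S(I)$ is nonempty by [P2]. Almost everywhere on $I$, the pair $(\dot X,\ell)$ is within $h$ of $\co\{(b_a,\ell_a):a\in S(I)\}$. Put $\eta=h^{1/(\#A+1)}$ and $t_j=h\eta^{-j}$, so that $t_0=h$ and $t_{\#A}=\eta$. We prove by induction on $j=0,\dots,\#A$ that
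\begin{equation}\label{induction}
\mathcal E(I)\le C_je^{-s}\eta t_j\qquad\text{if }t-s\le t_j\text{ and }\#S(I)\le j.
\end{equation}

The case $j=0$ is empty. Let $j\ge1$, $S=S(I)$ and $\rho=6Mt_{j-1}$. Let $I'=[s',t']$ be the smallest interval, possibly empty, which contains all $\sigma\in I$ with $\max_{a\in S}\dist(X(\sigma),K_a)\le\rho$. Divide the closure of $I\setminus I'$ into at most $3/\eta$ intervals of positive length at most $t_{j-1}$. On each of them, some $K_a$ with $a\in S$ stays at distance greater than $\rho-2Mt_{j-1}\ge4Mh$ from $X$. By induction, these intervals contribute at most $3C_{j-1}e^{-s}\eta t_j$ to $\mathcal E(I)$.

Suppose that $I'\ne\emptyset$. The function $\max_{a\in S}\dist(\cdot,K_a)$ is convex and piecewise affine, so it attains its minimum. For small $h$, it follows that $K_S=\bigcap_{a\in S}K_a$ is nonempty. Hoffman's inequality \cite{Ho} states that $\dist(\cdot,K_S)\le C\max_{a\in S}\dist(\cdot,K_a)$. Hence there are $x',y'\in K_S$ within $C\rho$ of $X(s')$ and $X(t')$, respectively. Let $\lambda=t'-s'$. Averaging over $I'$ gives $(\bar b,\bar\ell)\in\co\{(b_a,\ell_a):a\in S\}$ with
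\[
|y'-x'-\lambda\bar b|\le C\rho,\qquad \Big|\int_{I'}\ell-\lambda\bar\ell\Big|\le\rho.
\]
By [P2], $y'-x'-\lambda\bar b=\lambda'b'$, where $0<\lambda'\le C\rho$ and the velocity $b'$ is admissible everywhere. The segment $[x',y']$ lies in $K_S$, so it can be traveled with the admissible velocity $(\lambda\bar b+\lambda'b')/(\lambda+\lambda')$. Therefore
\[
\Um(x')\le\lambda\bar\ell+e^{-\lambda}\Um(y')+C(\rho+\lambda^2).
\]
Since $\Um$ is Lipschitz and $t_j\le\eta$, we obtain $\mathcal E(I')\le Ce^{-s}\eta t_j$. This proves \eqref{induction}.

Apply \eqref{induction} with $j=\#A$ to the intervals $[i\eta,(i+1)\eta]$ and sum over $i\ge0$. We get $\Um(x_0)\le\int_0^\infty e^{-t}\ell\,dt+C\eta$, and so $\Um\le u_h+C\eta$.
\end{proof}

\begin{theo}\label{thm:converse}
Every trace $f$ is Lipschitz. Moreover, there is a nondeterministic Turing machine working in space $O(n)$ with the following property. Given $n$, $x\in2^{-n}\Z^k\cap[0,1]^k$ and $r\in2^{-n}\Z$ with $|r|\le M+1$, it accepts if $f(x)\le r$, and it does not accept if $f(x)\ge r+2^{-n}$.

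In particular, $f(x)$ can be computed within $2^{-n}$ in time $2^{O(n)}$, and also, by another algorithm, in space $O(n^2)$.
\end{theo}

\begin{proof}
We already know that $\Um$ is Lipschitz. Let $h=2^{-cn}$, where $c$ is a large integer independent of $n$. The machine rounds $\iota(x)$ to $h^2\Z^N$ and guesses, one at a time, $cn/h$ steps of a discrete trajectory. The condition $(b,\ell)\in\BL_h(x_i)$ is a fixed Boolean combination of rational linear inequalities in $(x_i,b,\ell,h)$, so it can be checked in space $O(n)$.

The machine stores only the current point, the index $i$, the factor $(1-h)^i$ and the partial cost. The last two are rounded to multiples of $h^3$ at each step. All these numbers have $O(n)$ digits. By Proposition \ref{pro:rate}, the least cost that the machine can find differs from $f(x)$ by at most $C(h^{1/(\#A+1)}+e^{-cn}+cnh^2)$. This is less than $2^{-n-1}$ if $c$ is large. The machine accepts when the cost is at most $r+2^{-n-1}$.

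The least accepted $r$ is within $2^{-n}$ of $f(x)$. Acceptance can be decided in time $2^{O(n)}$ by exploring the configurations of the machine, and in space $O(n^2)$ by Savitch's theorem.
\end{proof}

\section{Consequences for numerical approximation}\label{sec:conseq}
A set $Z\subset[0,1]^k$ is \emph{effectively closed} if some Turing machine lists open boxes with dyadic vertices such that $Z$ is the part of $[0,1]^k$ that they do not cover.

\begin{theo}\label{thm:conseq}
For polyhedral problems of unrestricted dimension, the following holds.
\begin{itemize}
\item[(i)] The sets $\{x\in[0,1]^k:f(x)\le0\}$, where $f$ is a trace, are exactly the effectively closed subsets of $[0,1]^k$.
\item[(ii)] For every trace $f$, computing $f(x)$ within $2^{-n}$, for $x\in2^{-n}\Z^k\cap[0,1]^k$, takes space polynomial in $n$. There is one trace on $[0,1]$ for which this task is PSPACE-hard.
\item[(iii)] For every integer $m\ge2$, there is a trace $f$ on $[0,1]$ with the following property. If $[0,1]$ is divided into $J$ intervals and $P$ is a polynomial of degree at most $p$ on each of them, then
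\[
\sup_{[0,1]}|f-P|\ge c\,J^{-1-1/m},\qquad c=c(m,p)>0.
\]
\end{itemize}
\end{theo}

\begin{proof}
For a box $I=\prod_i(a_i,b_i)\subset[-1,2]^k$, set $\chi_I(x)=\prod_i\big((x_i-a_i)_+(b_i-x_i)_+\big)^2$. These functions are uniformly bounded in $C^{1,1}$, and $\chi_I>0$ exactly on $I$.

(i) By Theorem \ref{thm:converse}, a trace is Lipschitz and computable. Hence we can list boxes whose union meets $[0,1]^k$ exactly in $\{f>0\}$. Conversely, let $Z$ be effectively closed; we may assume that its boxes lie in $[-1,2]^k$. Set $f=\sum_t2^{-t}\chi_{I_t}$, where the sum is over the steps $t$ at which the machine finishes printing a box $I_t$. Then $f\in C^{1,1}$ and $\{f\le0\}=Z$. To compute $n$ digits of $f$, we simulate $n+O(1)$ steps of the machine and perform arithmetic on numbers with $O(n)$ digits. Thus $f$ is tractable, and Theorem \ref{thm:main} applies.

(ii) The upper bound is in Theorem \ref{thm:converse}. Let $\mathcal L\subset\{0,1\}^*$ be a PSPACE-complete language decidable in linear space, such as the true quantified Boolean formulas. For a word $w$ of length $l$, let $I_w$ be the open dyadic interval determined by the binary digits $0^l1w$. These intervals are disjoint, so
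\[
f=\sum_{w\in\mathcal L}2^{-l^2}\chi_{I_w}\in C^{1,1}([0,1]).
\]
To compute $f(x)$ within $2^{-n}$, we need to test at most one word, of length $O(\sqrt n)$. This takes time $2^{O(\sqrt n)}$. Hence $f$ is tractable, and so it is a trace. At the midpoint of $I_w$, it equals $2^{-l^2-8l-8}$ if $w\in\mathcal L$ and $0$ otherwise. One evaluation with $O(l^2+1)$ digits therefore decides whether $w\in\mathcal L$.

(iii) Let $B=2^m$ and $f(x)=\sum_{i\ge0}(2B)^{-i}\cos(2\pi B^ix)$. Its derivative is a Weierstrass function of H\"older exponent $1/m$. Moreover $f$ is tractable, since $O(n)$ terms give $n$ digits. Hence $f$ is a trace.

We may assume $p\ge2$. Let $j$ be the least integer with $(p+2)B^{-j}\le1/J$. One of the $J$ intervals contains in its interior an interval $[x_0,x_0+pB^{-j}]$ with $x_0\in B^{-j}\Z$. Let $\Delta$ be the forward difference of order $2p$ and step $B^{-j}/2$ at $x_0$. It annihilates $P$ and the terms of $f$ with $i>j$. On the term $i=j$, its absolute value is $4^p(2B)^{-j}$. The terms with $i<j$ contribute at most
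\[
\sum_{i<j}(2B)^{-i}(\pi B^{i-j})^{2p}\le16\Big(\frac\pi4\Big)^{2p}(2B)^{-j}\le\frac12\,4^p(2B)^{-j}.
\]
Since $|\Delta(f-P)|\le4^p\sup|f-P|$, we get $\sup|f-P|\ge\frac12B^{-j(1+1/m)}\ge cJ^{-1-1/m}$.
\end{proof}

\begin{rem}
Statement (iii) applies to any method whose output is piecewise polynomial of bounded degree. If the mesh divides the segment $\iota([0,1])$ into $O(1/\Delta x)$ intervals, the maximum error is at least $c\,\Delta x^{1+1/m}$. By Proposition \ref{pro:open}, applied to $f+2$, the same obstruction can occur on a family of parallel segments that fills a set with nonempty interior.
\end{rem}

\section{Undecidability in dimension four}\label{sec:four}
We use the following theorem of Morita \cite{Mor}. Consider machines with finitely many states and two counters with values in the nonnegative integers. An instruction leads from one state to another and concerns one counter. It increments the counter, decrements it if it is positive, leaves it unchanged, tests that it is zero, or tests that it is positive. The machine halts when no instruction applies. \emph{There is such a machine for which halting from a given configuration is undecidable, and in which two different instructions have the same source, or the same target, only if they are the two tests of one counter.}

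Number the states by integers, and encode the configuration $(q,n_1,n_2)$ by the point $\zeta=(2q+2^{-n_1},2^{-n_2})\in\Q^2$.

\begin{pro}\label{pro:fast}
There exist an integer $p$, a vector $\rho_0\in\Q^2$, finitely many four-dimensional rational polyhedral cones $K_a\subset\R^4$ with disjoint interiors, and vectors $b_a\in\Q^4$, with the following property. For the code $\zeta$ of any configuration, the inclusion
\begin{equation}\label{fast}
\dot X\in\co\{b_a:X\in K_a\},\qquad X(0)=(\rho_0,\zeta),
\end{equation}
has a solution on $[0,2p]$ if and only if the machine does not halt from that configuration. In that case $X(2p)=0$.
\end{pro}

\begin{proof}
Consider an instruction from $q$ to $q'$ concerning the first counter. It applies exactly when $\zeta$ lies in the rectangle $(2q+I)\times[0,1]$. Here $I=[\frac34,1]$ for a zero test, $I=[0,\frac12]$ for a positive test or a decrement, and $I=[0,1]$ otherwise. It acts by $(2q+u_1,u_2)\mapsto(2q'+\alpha u_1,u_2)$, with $\alpha\in\{\frac12,1,2\}$. The second counter is treated in the same way. We obtain a map $G$ defined on finitely many disjoint closed rectangles, whose images are also disjoint.

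A \emph{move} of a family of disjoint rectangles replaces one of them, $R$, by its image $R'$ under a rational map
\[
\zeta\mapsto\zeta+\lambda(\zeta)w,\qquad \lambda\text{ affine},\quad 0<\lambda<1\text{ in the interior of }R,\quad 1+D\lambda\cdot w>0.
\]
We require that $R'$ is a rectangle and that $C=\co(R\cup R')$ does not meet the other rectangles. Translations have this form, with $\lambda=\frac12$. So do the horizontal and vertical dilations, by any positive rational factor, which fix the lower left corner of $R$.

The map $G/2$ is a composition of $p\ge3$ moves, the first of which has $C=R$. To see this, first shrink every rectangle towards its lower left corner. Distinct points of the plane can be carried, one at a time and along rational segments avoiding the others, to any other distinct positions. If the rectangles have been made small enough, we can thus translate them to the lower left corners of their images under $G/2$. Finally, dilate them to fill these images.

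Write $X=(y,z)\in\R^2\times\R^2$. Choose rational vectors $\rho_0,\dots,\rho_p=\rho_0/2$ which turn once counterclockwise around the origin, with consecutive angles in $(0,\pi)$. On the sector between $\rho_{j-1}$ and $\rho_j$, use the coordinates
\[
y=r\big((1-\sigma)\rho_{j-1}+\sigma\rho_j\big),\qquad z=r\zeta,\qquad r>0,\quad 0\le\sigma\le1.
\]
This sector performs the $j$-th move. Its cones are the closures of the following sets, with the velocities shown:
\[
\begin{array}{ll}
\{\zeta\in\tilde R\},\text{ for each rectangle }\tilde R\text{ at rest}:&(\rho_j-\rho_{j-1},0),\\[2pt]
\{\zeta\in C,\ \sigma+\lambda(\zeta)\le1\}:&(\rho_j-\rho_{j-1},0),\\[2pt]
\{\zeta\in C,\ \sigma+\lambda(\zeta)\ge1\}:&(\rho_j-\rho_{j-1},w).
\end{array}
\]
They are polyhedral because $r$ and $r\sigma$ are linear in $y$.

Near a nonzero point of a ray separating two sectors, all these velocities cross the ray counterclockwise. Hence a solution of \eqref{fast} goes through the sectors in order, with $r$ constant and $\dot\sigma=1/r$ in each. It must stay in the union of the cones. By continuity, while it crosses a sector, $\zeta$ stays either in one rectangle at rest or in $C$. In the first case $\zeta$ is constant. If $\zeta$ starts at $\zeta_0\in R$, then $\sigma+\lambda(\zeta)$ is strictly increasing, since $1+D\lambda\cdot w>0$. Thus $\zeta$ is constant until $\sigma=1-\lambda(\zeta_0)$, and afterwards $d\zeta/d\sigma=w$. It ends at $\zeta_0+\lambda(\zeta_0)w$. Conversely, these motions solve the inclusion.

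Therefore, if $\zeta$ is in the domain of $G$, a solution goes from $r(\rho_0,\zeta)$ to $\frac r2(\rho_0,G(\zeta))$ in time $pr$. If $\zeta$ is not in the domain of $G$, the solution cannot be continued into the first sector. Since $\sum_{i\ge0}p2^{-i}=2p$, the proposition follows.
\end{proof}

\begin{theo}\label{thm:four}
There exist a conical polyhedral minimum time problem in $\R^4$ and an integer $t_*$ such that no algorithm decides, given $x\in\Q^4$, whether $T(x)\le t_*$.
\end{theo}

\begin{proof}
Add to the controls of Proposition \ref{pro:fast} the slow controls $\{-\delta,\delta\}^4$, available everywhere, and let $t_*=2p$. If the machine does not halt, then $T(\rho_0,\zeta)\le2p$.

For the converse, set $S(y)=r(2p-j+1-\sigma)$ on the $j$-th sector. This function is continuous and piecewise linear, with $S(0)=0$ and $S(\rho_0)=2p$. Consider a trajectory, and let $\mu_0$ be the total coefficient of the slow controls at a given time. When $y$ is inside a sector,
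\[
\frac{dS}{dt}\ge-(1-\mu_0)-\delta\mu_0\Lip S.
\]
At almost every time when $y\ne0$ is on a separating ray, $\dot y$ is parallel to that ray. The available controls other than the slow ones all cross it in the same direction. Hence $1-\mu_0=O(\delta)$ and $|\dot y|=O(\delta)$. Finally, $\dot y=0$ a.e.\ on $\{y=0\}$.

For small $\delta$, we conclude that $dS/dt\ge-1$ a.e., and that equality requires $\mu_0=0$. If $T(\rho_0,\zeta)\le2p$, an optimal trajectory has duration $2p$ and satisfies $dS/dt=-1$ a.e. It then solves \eqref{fast}, so the machine does not halt.
\end{proof}

The same construction works arbitrarily close to the eikonal equation. Let $\mathbb B$ be the closed Euclidean unit ball, and consider the navigation problem $\dot X\in W(X)+\mathbb B$ for a piecewise constant current $W$. On the interfaces, $W$ is replaced by the convex hull of the adjacent values. Trajectories are Lipschitz curves, and they may have infinitely many corners.

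\begin{cor}
For every $\eps>0$, there is a current $W$ on $\R^5$ with $|W|\le\eps$, constant and rational on each of finitely many rational polyhedral regions, with the following property. No algorithm decides whether the origin can be reached from a given rational point within a given rational time.
\end{cor}

\begin{proof}
Take a small rational $\eta>0$. Let $W=(\eta b_a,0)$ on $K_a\times\R$, with the data of Proposition \ref{pro:fast}, and $W=(0,\eta)$ elsewhere. The last coordinate decreases at rate at most $1$. The rate is $1$ exactly when the control is the downward unit vector and the current $(0,\eta)$ is not used. Hence the origin can be reached from $(\rho_0,\zeta,2p/\eta)$ within the time $2p/\eta$ if and only if \eqref{fast} has a solution on $[0,2p]$.
\end{proof}

\begin{rem}
Three questions are left open. First, Theorems \ref{thm:main} and \ref{thm:converse} do not characterize the traces completely: the former assumes $C^{1,\gamma}$ regularity and a deterministic computation in time $2^{o(n)}$. Second, we do not know whether Theorem \ref{thm:four} holds in $\R^3$, which is also the dimension of the problem on currents left open in \cite{RS} (see \cite{ADMS}). Third, our constructions use anisotropic dynamics, so they do not cover the isotropic class implemented in the software of \cite{CC}.
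\end{rem}

\begin{thebibliography}{99}
\bibitem{ADMS} L. Aleksandrov, H. Djidjev, A. Maheshwari and J.-R. Sack. An approximation algorithm for computing shortest paths in weighted 3-d domains. arXiv:1102.3165.
\bibitem{AB} E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{Proc. LICS}, 2001.
\bibitem{AM} E. Asarin and O. Maler. Achilles and the Tortoise climbing up the arithmetical hierarchy. \emph{J. Comput. System Sci.}, 57:389--398, 1998.
\bibitem{AMP} E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.}, 138:35--65, 1995.
\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{BC} G. Barles and E. Chasseigne. (Almost) everything you always wanted to know about deterministic control problems in stratified domains. \emph{Netw. Heterog. Media}, 10:809--836, 2015.
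\bibitem{BCbook} G. Barles and E. Chasseigne. An illustrated guide of the modern approaches of Hamilton-Jacobi equations and control problems with discontinuities. arXiv:1812.09197.
\bibitem{BB} M. Blanc and O. Bournez. Quantifying the robustness of dynamical systems. Relating time and space to length and precision. In \emph{Proc. CSL}, 2024.
\bibitem{BH} A. Bressan and Y. Hong. Optimal control problems on stratified domains. \emph{Netw. Heterog. Media}, 2:313--331, 2007.
\bibitem{CC} S. Cacace and F. Camilli. Approximation of the value function for optimal control problems on stratified domains. arXiv:2207.06892.
\bibitem{CR} J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. In \emph{Proc. FOCS}, 1987.
\bibitem{CHD} F. Cordiano, K. He and B. De Schutter. On the value function of infinite-horizon optimal control of piecewise affine systems. arXiv:2608.19530.
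\bibitem{DGMOS} J.-L. De Carufel, C. Grimm, A. Maheshwari, M. Owen and M. Smid. A note on the unsolvability of the weighted region shortest path problem. \emph{Comput. Geom.}, 47:724--727, 2014.
\bibitem{Ho} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{JZ} O. Jerhaoui and H. Zidani. A general comparison principle for Hamilton Jacobi Bellman equations on stratified domains. \emph{ESAIM Control Optim. Calc. Var.}, 29, Paper 9, 2023.
\bibitem{MP} J. S. B. Mitchell and C. H. Papadimitriou. The weighted region problem: finding shortest paths through a weighted planar subdivision. \emph{J. ACM}, 38:18--73, 1991.
\bibitem{Mo} C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. \emph{Nonlinearity}, 4:199--230, 1991.
\bibitem{Mor} K. Morita. Universality of a reversible two-counter machine. \emph{Theoret. Comput. Sci.}, 168:303--320, 1996.
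\bibitem{Pa} C. H. Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.
\bibitem{RS} J. H. Reif and Z. Sun. Movement planning in the presence of flows. \emph{Algorithmica}, 39:127--153, 2004.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50:132--150, 1995.
\end{thebibliography}

\end{document}
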